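# Robustness of Sequential Play in Linear-Quadratic Potential Games: A Determinant Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the best response map of a game is a contraction with constant $L$, simultaneous play amplifies payoff perturbations by at most $1/(1-L)$, for any number of players. We ask what replaces this factor when the players move one at a time in an arbitrary order. We consider $N$-player linear-quadratic potential games with scalar actions, convex private costs, and an interaction matrix $B$ of spectral norm at most $L<1$. Using a potential built from all coalitions, we bound the trapping radius in terms of $\det(I-B)$, with an optimal constant. It follows that the amplification is at most $\sqrt{N/(1-L)}\,(1-L^2)^{-N/4}$. Explicit games and orders show that the exponent $1/4$ is sharp both as $L\to0$ and as $L\to1$. In particular, the worst-case amplification is exponential in $N$ for every fixed $L>0$. For $L$ bounded away from one, it stays bounded exactly when $L=O(N^{-1/2})$. Finally, we apply the results to Cournot oligopolies with differentiated goods.

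## 1 INTRODUCTION

Contraction of the best response map is a standard certificate that an equilibrium is stable. Arefizadeh, Arefizadeh, Etesami and Bolouki [1] use it as a certificate of robustness. If the map of a perturbed game is within $\delta$ of a contraction with constant $L$, then play is asymptotically confined to a ball of radius $\delta/(1-L)$. They apply this to simultaneous play in a Cournot duopoly with Lipschitz payoff shifters, and observe that the same radius works when the two firms take turns. Elsewhere in their paper, sequential players may be selected in an arbitrary order.

This suggests a question: does the radius survive an arbitrary order of play when there are many players? We study it for games that, like the duopoly, are both contractive and potential. Unperturbed play in these games converges in every order, so any loss is a loss of robustness alone. We show that the radius does not survive, and we determine what takes its place.

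### 1.1 Related Work

Candogan, Ozdaglar and Parrilo [2] show that randomly ordered best responses in a finite near-potential game end in a set of approximate equilibria. Their bound is proportional to the number of action profiles, so it gives no information for interval action sets. Balcan, Blum and Mansour [3] introduced the price of uncertainty, and showed that small errors can accumulate under adversarial orders in several combinatorial games. Ferraioli and Penna [4] show that exponentially unlikely mistakes can defeat convergence under a suitable schedule. These examples concern finite games and are not measured against a Euclidean contraction constant.

Spectral norm conditions for convergence of best responses in network games are given in [5]. A recent bound for inexact responses with two players appears in [6]. The classical tool for arbitrary orders is due to Chazan and Miranker [7], and it uses the matrix $|B|$ of absolute values. From $\|B\|\le L$ alone, it gives a bound only when $L<N^{-1/2}$.

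Without constraints and private costs, our dynamics are successive projections onto hyperplanes. Aharoni, Duchet and Wajnryb [8] proved that such sequences are bounded for any finite family of hyperplanes; see [9, 10] for extensions. Güntürk and Thao [11] proved the related fact that unrestricted products of projections onto subspaces have summable steps under a regularity condition. Our recursion over coalitions is in the spirit of the inductions in this literature. To our knowledge, neither the determinant bound nor the sharp dependence on $N$ and $L$ appears there.

### 1.2 Contributions

Let $\Lambda(N,L)$ be the worst-case amplification over the linear-quadratic potential games of Section 2 with $\|B\|\le L$, and over all orders in which every player moves infinitely often. We prove the following.

- Each such game has a trapping radius governed by $\det(I-B)^{-1/2}$ (Theorem 1). The bound needs only that $I-B$ is positive definite. In that larger class it is attained for every $N\ge2$ and every possible determinant (Proposition 2).
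- If $L\to0$ and $NL^2\to\infty$, then $\ln\Lambda(N,L)\sim NL^2/4$. For $L$ bounded away from one, $\Lambda(N,L)$ is bounded if and only if $NL^2$ is bounded (Theorem 2 and Corollary 1).
- For fixed even $N$ and $L\to1$, the factor $(1-L)^{-1}$ of simultaneous play is replaced by one of exact order $(1-L)^{-(N+2)/4}$ (Corollary 1).
- An upper bound with twice the exponent holds when the interaction term of the potential is any function with an $L$-Lipschitz gradient (Theorem 3).

### 1.3 Organization

Section 2 fixes the notation and Section 3 defines the problem. Section 4 contains the upper bounds and the constructions. Section 5 treats Cournot oligopolies, and Section 6 concludes. Two auxiliary proofs are in Appendix I.

## 2 Notions and Terminology

The players form the set $\mathcal M=\{1,\dots,N\}$. Player $i$ chooses an action in a nonempty closed interval $\mathcal A_i\subseteq\mathbb R$, and $\mathcal A=\prod_i\mathcal A_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_Q=(x^\top Qx)^{1/2}$, and $\mathbf e_i$ for the standard basis vectors.

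**Definition 1** (Linear-Quadratic Potential Game). Let $B$ be a symmetric matrix with zero diagonal such that $Q=I-B$ is positive definite. Let each $h_i:\mathcal A_i\to\mathbb R$ be continuous and convex. The associated *LQ game* has utilities
$$u_i(x)=-\tfrac12x_i^2+x_i(Bx)_i-h_i(x_i).$$
It is *free* if $\mathcal A_i=\mathbb R$ and $h_i=0$ for all $i$.

An LQ game has the exact potential [12]
$$\phi(x)=-\tfrac12\|x\|_Q^2-\sum_ih_i(x_i).$$
Its unique Nash equilibrium $x^*$ is the maximizer of $\phi$. Since $\phi+\frac12\|\cdot\|_Q^2$ is concave,
$$\tfrac12\|x-x^*\|_Q^2\le\phi(x^*)-\phi(x).\tag{1}$$
The best response $Z_i(x)$ is the proximal map of $h_i$ evaluated at $(Bx)_i$. It is therefore a 1-Lipschitz function of $(Bx)_i$, and $Z=(Z_1,\dots,Z_N)$ is $\|B\|$-Lipschitz.

**Definition 2** (Coalition Gain). For $S\subseteq\mathcal M$, let
$$\phi_S(x)=\max_{y_S}\phi(y_S,x_{-S}),\qquad G_S(x)=\phi_S(x)-\phi(x).$$
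Thus $G_\emptyset=0$, and $G_i:=G_{\{i\}}$ is the regret of player $i$.

**Definition 3** ($\delta$-Path). Let $\delta\in[0,\infty)^N$. A *$\delta$-path* is a sequence $x^0,x^1,\dots$ in $\mathcal A$, with movers $i_0,i_1,\dots$, such that every player moves infinitely often and
$$x^{t+1}_{-i_t}=x^t_{-i_t},\qquad G_{i_t}(x^{t+1})\le\tfrac12\delta_{i_t}^2\qquad\text{for all }t.$$

As in [1], a perturbed game has utilities $u_i+\Delta u_i$, where the $\Delta u_i$ are payoff shifters. In a *best response path*, players move one at a time, each moves infinitely often, and each move is to a maximizer of the mover's utility. The following proposition is proved in Appendix I.

**Proposition 1.** Consider an LQ game.

1. If each $\Delta u_i$ is $\delta_i$-Lipschitz in $x_i$, then every best response path of the perturbed game is a $\delta$-path.
2. If the game is free, then $\Delta u_i(x)=\frac12\min\{(Qx)_i^2,\delta_i^2\}$ is $\delta_i$-Lipschitz in $x_i$. The best response paths of this perturbed game are exactly the $\delta$-paths.

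Finally, $Q_S$ is the principal submatrix of $Q$ on $S$. We put $D_S=\det Q_S$ and $D_\emptyset=1$, and abbreviate $S\cup\{i\}$ to $S+i$.

## 3 Problem Formulation

In an LQ game, $u_i$ is 1-strongly concave in $x_i$. An action with regret at most $\delta_i^2/2$ therefore lies within $\delta_i$ of the best response. If $\|B\|\le L<1$ and all players choose such actions simultaneously, then
$$\|x^{t+1}-x^*\|\le L\|x^t-x^*\|+\|\delta\|.$$
This gives the radius $\|\delta\|/(1-L)$ of [1].

We seek the sequential counterpart of the factor $1/(1-L)$, namely
$$\Lambda(N,L)=\sup\ \limsup_{t\to\infty}\frac{\|x^t-x^*\|}{\|\delta\|}.$$
The supremum is over all $N$-player LQ games with $\|B\|\le L$, all $\delta\ne0$, and all $\delta$-paths.

The function $\Lambda$ is nondecreasing in $L$. It is nondecreasing in $N$, since unperturbed players who interact with nobody can be added. Taking $B=0$ shows that $\Lambda\ge1$.

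## 4 Main Results for Sequential Dynamics

The potential $\phi$ can decrease along a $\delta$-path. The first lemma replaces it by a nearby function that cannot. It applies to any potential for which the maxima in Definition 2 exist.

**Lemma 1.** Let $\epsilon_i>\delta_i^2/2$ for all $i$, and let $(c_S)_{S\subseteq\mathcal M}$ be real numbers with $c_\emptyset=0$. Suppose that for each $S$ and each $i\notin S$ there are $\alpha,\beta\ge1$ such that
$$G_{S+i}\le\alpha G_S+\beta G_i\ \text{ on }\mathcal A,\qquad c_{S+i}\ge\alpha c_S+\beta\epsilon_i.\tag{2}$$
Then every $\delta$-path satisfies $\phi(x^*)-\phi(x^t)\le c_{\mathcal M}$ for all large $t$.

*Proof.* Define
$$F_S=\phi_S-c_S,\qquad W=\min_{S\subseteq\mathcal M}F_S.$$
Then $W\le F_\emptyset=\phi$ and $W\le F_{\mathcal M}=\phi(x^*)-c_{\mathcal M}$. A move by a member of $S$ does not change $F_S$.

Let $\eta>0$ be $\min_i(\epsilon_i-\delta_i^2/2)$ divided by the largest $\alpha$ in (2). We claim that
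$$G_i(x)\le\delta_i^2/2\ \text{ and }\ i\notin S\quad\Longrightarrow\quad F_S(x)\ge W(x)+\eta.\tag{3}$$
Put $g=G_S(x)-c_S=F_S(x)-F_\emptyset(x)$. If $g\ge\eta$, then (3) holds. Otherwise (2) gives
$$F_{S+i}(x)-F_\emptyset(x)\le\alpha g-\beta(\epsilon_i-\delta_i^2/2)\le\alpha(g-\eta)\le g-\eta.$$
So $F_{S+i}(x)\le F_S(x)-\eta$, and (3) holds again.

By (3), a set $S$ attaining $W(x^{t+1})$ contains $i_t$. Hence $W(x^{t+1})=F_S(x^t)\ge W(x^t)$, and $W$ is nondecreasing along the path.

Split time into consecutive intervals $[s,s')$, in each of which every player moves. Let $S$ attain $W(x^{s'})$. If $S\ne\mathcal M$, let $\tau$ be the last time in $[s,s')$ with $i_\tau\notin S$. Then (3) gives
$$W(x^{s'})=F_S(x^{\tau+1})\ge W(x^{\tau+1})+\eta\ge W(x^s)+\eta.$$
Since $W$ is bounded above, some interval ends with $S=\mathcal M$. From then on, $\phi(x^t)\ge W(x^t)\ge\phi(x^*)-c_{\mathcal M}$. ∎

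The next lemma bounds what a coalition gains by admitting one more player.

**Lemma 2.** In an LQ game, let $i\notin S$, and define $\gamma\in[0,1)$ by $D_{S+i}=(1-\gamma^2)D_S$. For every $\lambda>0$,
$$G_{S+i}\le\frac{1+\gamma\lambda}{1-\gamma^2}\,G_S+\frac{1+\gamma/\lambda}{1-\gamma^2}\,G_i.$$

*Proof.* Since $Q_{ii}=1$, the Schur complement formula gives $\gamma^2=Q_{iS}Q_S^{-1}Q_{Si}$. In particular, $\gamma$ is well defined. Put
$$s=\frac{1-\gamma^2}{1+\gamma\lambda},\qquad s'=\frac{1-\gamma^2}{1+\gamma/\lambda}.$$
Then $s,s'\in(0,1]$ and $(1-s)(1-s')=\gamma^2$.

Fix $x\in\mathcal A$. For $x+d\in\mathcal A$, write
$$\phi(x+d)-\phi(x)=\Psi(d)-\tfrac12\|d\|_Q^2,\qquad\Psi(d)=-d^\top Qx-\sum_j\big(h_j(x_j+d_j)-h_j(x_j)\big).$$
Let $d=v+w$, with $v$ supported on $S$ and $w$ on $\{i\}$. Then $\Psi(d)=\Psi(v)+\Psi(w)$. Since $\Psi$ is concave and $\Psi(0)=0$,
$$G_S(x)\ge\Psi(sv)-\tfrac{s^2}2\|v\|_Q^2\ge s\Big(\Psi(v)-\tfrac s2\|v\|_Q^2\Big).$$
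In the same way, $G_i(x)\ge s'\big(\Psi(w)-\frac{s'}2\|w\|_Q^2\big)$.

By the Cauchy–Schwarz inequality,
$$2|v^\top Qw|\le2\gamma\|v\|_Q\|w\|_Q\le(1-s)\|v\|_Q^2+(1-s')\|w\|_Q^2.$$
Thus $\|d\|_Q^2\ge s\|v\|_Q^2+s'\|w\|_Q^2$. Combining these inequalities gives
$$\phi(x+d)-\phi(x)\le G_S(x)/s+G_i(x)/s'.$$
It remains to maximize over $d$. ∎

The factors $1-\gamma^2$ multiply to $\det Q$, in whatever order the players are admitted. This is why a single number controls all orders of play. It also shows that $0<D_S\le1$ for every $S$.

**Theorem 1.** In an LQ game with $D=\det Q$, every $\delta$-path satisfies
$$\limsup_{t\to\infty}\|x^t-x^*\|_Q\le\frac1{\sqrt D}\,\min\Big\{\sum_i\delta_i,\ \sqrt{e\big(1+\ln(1/D)\big)}\;\|\delta\|\Big\}.\tag{4}$$

*Proof.* Fix $\bar\delta_i>\delta_i$ and put $\epsilon_i=\bar\delta_i^2/2$. We verify (2) for two families $(c_S)$, taking $\alpha$ and $\beta$ to be the coefficients in Lemma 2. If $\gamma=0$, which includes the case $S=\emptyset$, then $\alpha=\beta=1$ and (2) is immediate for both families. So assume $\gamma>0$.

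First, let $\sigma_S=\sum_{j\in S}\bar\delta_j$ and $c_S=\sigma_S^2/(2D_S)$. Take $\lambda=\bar\delta_i/\sigma_S$. Since $\gamma\le1$ and $D_S\le1$,
$$\alpha c_S+\beta\epsilon_i\le\frac{(1+\lambda)\sigma_S^2+(1+1/\lambda)\bar\delta_i^2}{2(1-\gamma^2)D_S}=\frac{(\sigma_S+\bar\delta_i)^2}{2D_{S+i}}=c_{S+i}.$$

Second, fix $p>0$ and let $c_S=(1+1/p)D_S^{-1-p}\sum_{j\in S}\epsilon_j$. Take $\lambda=p\gamma$. Then
$$\alpha=\frac{1+p\gamma^2}{1-\gamma^2}\le(1-\gamma^2)^{-1-p},\qquad\beta=\frac{1+1/p}{1-\gamma^2}\le(1+1/p)D_{S+i}^{-1-p},$$
and (2) follows. Choose $p=1/\ln(1/D)$ if $D<1$, and $p=1$ if $D=1$. In both cases,
$$c_{\mathcal M}\le e\big(1+\ln(1/D)\big)\|\bar\delta\|^2/(2D).$$

Apply Lemma 1 and (1) to each family, and let $\bar\delta\to\delta$. ∎

### 4.1 Steering by the Order of Play

Our lower bounds use free games, where $x^*=0$. Such a game is specified by linearly independent unit vectors $\nu_1,\dots,\nu_N\in\mathbb R^N$, through $Q_{ij}=\langle\nu_i,\nu_j\rangle$. Put $z=\sum_ix_i\nu_i$. Then $\|z\|=\|x\|_Q$ and $G_i(x)=\frac12\langle\nu_i,z\rangle^2$. The moves available to player $i$ in a $\delta$-path are exactly
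$$z\longmapsto z-\big(\langle\nu_i,z\rangle-\sigma\big)\nu_i,\qquad|\sigma|\le\delta_i.\tag{5}$$

The next lemma arranges the players in a hierarchy. Before a player moves, the players below her are brought to a position that pushes her as far as needed. She then keeps her new action while they are reused.

**Lemma 3.** In a free game, partition $\mathcal M$ into groups $S_1,\dots,S_n$. Let $E_j$ be the span of $\{\nu_i:i\in S_1\cup\dots\cup S_j\}$, with $E_0=\{0\}$. Suppose that vectors $w_j\in E_j\cap E_{j-1}^\perp$ satisfy
$$|\langle\nu_i,w_j\rangle|\le\delta_i+\sum_{l<j}|\langle\nu_i,w_l\rangle|\qquad\text{for all }j\text{ and all }i\in S_j.\tag{6}$$
Then, from every initial profile, there is a $\delta$-path for which $w_1+\dots+w_n$ is a limit point of $z^t$.

*Proof.* Let $\mathcal B_j=\{\sum_{l\le j}t_lw_l:|t_l|\le1\}$. We prove the following claim by induction on $j$. From any state, finitely many moves by the first $j$ groups can bring the projection of $z$ on $E_j$ arbitrarily close to any given point of $\mathcal B_j$. The case $j=0$ is trivial.

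Let the target be $\hat v+\hat y$, where $\hat v\in\mathcal B_{j-1}$ and $\hat y=t_jw_j$. Put $H=E_j\cap E_{j-1}^\perp$. Let $v$ and $y$ be the projections of $z$ on $E_{j-1}$ and $H$. Moves by the first $j-1$ groups do not change $y$.

Fix $i\in S_j$. On $\mathcal B_{j-1}$, the functional $\langle\nu_i,\cdot\rangle$ takes every value of modulus at most $\sum_{l<j}|\langle\nu_i,w_l\rangle|$. By (6), there is $v_i\in\mathcal B_{j-1}$ such that $\sigma_i=\langle\nu_i,v_i+\hat y\rangle$ satisfies $|\sigma_i|\le\delta_i$.

Given $\eta>0$, use the induction hypothesis to achieve $\|v-v_i\|\le\eta$. Then let $i$ make the move (5) with $\sigma=\sigma_i$. If $\bar\nu_i$ is the projection of $\nu_i$ on $H$, the new value $y'$ satisfies
$$y'-\hat y=(I-\bar\nu_i\bar\nu_i^\top)(y-\hat y)-\langle\nu_i,v-v_i\rangle\bar\nu_i.\tag{7}$$

Since $\|\bar\nu_i\|\le1$, the map $I-\bar\nu_i\bar\nu_i^\top$ fixes the vectors orthogonal to $\bar\nu_i$ and strictly shortens all others. The vectors $\bar\nu_i$ with $i\in S_j$ span $H$. Hence the product of these maps, in a fixed order, has norm $q<1$ on $H$.

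One pass through $S_j$ therefore replaces $\|y-\hat y\|$ by at most $q\|y-\hat y\|+|S_j|\eta$. With small $\eta$ and enough passes, $y$ comes as close to $\hat y$ as desired. A last use of the induction hypothesis brings $v$ close to $\hat v$. This proves the claim.

Apply the claim repeatedly with $j=n$, the target $\sum_jw_j$, and tolerances tending to zero. Between applications, let every player move once. ∎

**Proposition 2.** For every $N\ge2$ and $D\in(0,1]$, there is a free game with $\det Q=D$ in which some $\delta$-path with $\delta=(1,0,\dots,0)$ attains equality in (4).

*Proof.* Define $\gamma\in[0,1)$ by $(1-\gamma^2)^{N-1}=D$. Let $\nu_1=w_1=\mathbf e_1$. For $j\ge2$, with $v_{j-1}=w_1+\dots+w_{j-1}$, let
$$\nu_j=\gamma\frac{v_{j-1}}{\|v_{j-1}\|}+\sqrt{1-\gamma^2}\,\mathbf e_j,\qquad w_j=\frac{\gamma\|v_{j-1}\|}{\sqrt{1-\gamma^2}}\,\mathbf e_j.$$
The unit vectors $\nu_j$ are the columns of a triangular matrix, so $\det Q=D$.

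For singleton groups, (6) holds. Indeed, $\langle\nu_1,w_1\rangle=\delta_1$, and $\langle\nu_j,w_j\rangle=\sum_{l<j}\langle\nu_j,w_l\rangle$ for $j\ge2$. Also $\|v_j\|^2=\|v_{j-1}\|^2/(1-\gamma^2)$, so $\|v_N\|=D^{-1/2}$. Now apply Lemma 3. ∎

**Remark 1.** The perturbed game in Proposition 1(2) has ties, but two extra players remove the need for them. Add players $a$ and $b$ with nominal utilities $-x_a^2/2$ and $-x_b^2/2$. Fix a small $\rho>0$, and let $\chi(s)$ be the point of $[-1,1]$ nearest to $s/\rho$. Use the shifters
$$\Delta u_a=\rho\big(1-2\chi(x_b)^2\big)x_a,\qquad\Delta u_b=\rho\,\chi(x_a)x_b,\qquad\Delta u_i=\delta_i\,\chi(x_a)x_i.$$
All best responses are now unique, and player $i$ makes the move (5) with $\sigma=\delta_i\chi(x_a)$. Letting $b$ and then $a$ move applies $s\mapsto1-2s^2$ to $\chi(x_a)$. Start from a point whose orbit under this map is dense in $[-1,1]$. The order alone can then approximate every required $\sigma$, and the approximation error adds an arbitrarily small term to (7).

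### 4.2 The Worst-Case Radius

For small $L$, we need an interaction matrix with evenly spread entries whose norm is almost as small as the length of its rows. We combine two known constructions: the anticommuting matrices of Jordan and Wigner [13], and unbiased real bases of the kind studied in [14]. The proof of the following lemma is in Appendix I.

**Lemma 4.** Let $k\ge J\ge1$ be integers and $m=4^k$. There are real orthogonal $m\times m$ matrices $P_1,\dots,P_J$ and $O_0,\dots,O_J$ such that:

1. $P_l^\top=-P_l$, and $P_lP_{l'}=-P_{l'}P_l$ for $l\ne l'$;
2. for $a\ne b$, every entry of $O_a^\top P_lO_b$ has modulus $m^{-1/2}$.

We can now state the main result.

**Theorem 2.** Let $0<L<1$ and $\ell=\ln\frac1{1-L^2}$.

1. For every $N$,
$$\Lambda(N,L)\le\sqrt{\frac{\min\{N,\ e(1+N\ell/2)\}}{1-L}}\;e^{N\ell/4}.$$
2. For every even $N$,
$$\Lambda(N,L)\ge\frac{L^{N/2-1}}{\sqrt{1-L^2}}\;e^{N\ell/4}.$$
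3. For every $\varepsilon\in(0,1)$ there are $c,L_0>0$, depending only on $\varepsilon$, such that
$$\Lambda(N,L)\ge c\,e^{(1-\varepsilon)N\ell/4}\qquad\text{for all }N\text{ and all }L\le L_0.$$

*Proof.* 1) The eigenvalues of $B$ lie in $[-L,L]$ and sum to zero. On this interval, the concave function $\ln(1-s)$ lies above its chord, whose value at zero is $-\ell/2$. Hence $\ln\det Q\ge-N\ell/2$. Now use Theorem 1, together with $\sum_i\delta_i\le\sqrt N\|\delta\|$ and $\|x\|_Q^2\ge(1-L)\|x\|^2$.

2) Let $N=2n$ and $s=\sqrt{1-L^2}$. Take an orthonormal basis $f_1,g_1,\dots,f_n,g_n$. Put $v_1=\sqrt{1+L^2}\,f_1$ and $v_j=f_j+Lg_{j-1}$ for $j\ge2$. Consider the free game with the linearly independent unit vectors
$$\nu_{2j-1}=\frac{v_j+sg_j}{\sqrt2},\qquad\nu_{2j}=\frac{v_j-sg_j}{\sqrt2}.$$

Use the orthonormal coordinates $\xi_j=(x_{2j-1}+x_{2j})/\sqrt2$ and $\zeta_j=(x_{2j-1}-x_{2j})/\sqrt2$. Then $z=\sum_j(\xi_jv_j+s\zeta_jg_j)$, and
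$$-x^\top Bx=\|z\|^2-\|x\|^2=L^2\sum_j(\xi_j^2-\zeta_j^2)+2Ls\sum_{j<n}\xi_{j+1}\zeta_j.$$
This form splits into $L^2\xi_1^2$, $-L^2\zeta_n^2$, and forms on the pairs $(\xi_{j+1},\zeta_j)$ with matrix
$$L\begin{pmatrix}L&s\\s&-L\end{pmatrix}.$$
This matrix has eigenvalues $\pm L$. Therefore $\|B\|\le L$.

Let $\delta_1=\delta_2=1/\sqrt2$ and let all other $\delta_i$ vanish. Take $S_j=\{2j-1,2j\}$ and $w_j=L^{j-1}s^{-j}g_j$. Here $E_j\cap E_{j-1}^\perp$ is spanned by $f_j$ and $g_j$. For $i\in S_j$,
$$|\langle\nu_i,w_j\rangle|=(L/s)^{j-1}/\sqrt2.$$
This equals $\delta_i$ if $j=1$, and $\langle\nu_i,w_{j-1}\rangle$ if $j\ge2$. So (6) holds.

At the limit point given by Lemma 3, $s\zeta_n=\langle z,g_n\rangle=L^{n-1}s^{-n}$. Thus $\|x\|\ge L^{n-1}s^{-n-1}$, while $\|\delta\|=1$. This is the stated bound.

3) We proceed in four steps.

*Step 1: Parameters.* Let $\theta=(1-\varepsilon)^{1/6}$. Choose $\mu_0>0$ such that $e^{4\mu}-1\le4\mu/\theta$ for $0<\mu\le\mu_0$. Then choose an integer $J$ with $1-e^{-J\mu_0/2}\ge\theta$.

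Given a small $L$, choose $m=4^k$ such that
$$\mu:=\theta^5mL^2/4\in(\mu_0/4,\mu_0].$$
Take $L_0$ so small that $L\le L_0$ implies $k\ge J$, $3JL\le1-\theta$, and $L^2\ge\theta\ell$. Put
$$r=e^{-\mu},\qquad\omega=\theta L\sqrt{\frac{1-r^2}{1+r^2}}.$$
Since $1-r^{2J}\ge\theta$ and $e^{4\mu}-1\le\theta^4mL^2$,
$$\Big(\omega\sqrt m\sum_{l=1}^Jr^{2l}\Big)^2=\frac{\theta^2L^2m\,(1-r^{2J})^2}{e^{4\mu}-1}\ge1.\tag{8}$$

Let $n=\lfloor N/m\rfloor$. It suffices to prove
$$\Lambda(N,L)\ge e^{\mu(n-J)}/\sqrt2,\tag{9}$$
because $\mu(n-J)\ge\mu N/m-\mu_0(J+1)$ and $\mu/m\ge\theta^6\ell/4$. If $n\le J$, then (9) follows from $\Lambda\ge1$. So assume $n>J$. By monotonicity, we may also assume $N=nm$.

*Step 2: The game.* Divide the players into $n$ consecutive blocks of size $m$. Take the matrices of Lemma 4, reading the subscript of $O$ modulo $J+1$. Let $T$ be the block matrix with
$$T_{b,b+l}=\omega r^l\,O_b^\top P_lO_{b+l}\qquad(1\le l\le J,\ \ 1\le b\le n-l),$$
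and with all other blocks zero. The squared norm $\tau_i$ of its $i$th column satisfies
$$\tau_i\le\tau:=\omega^2\sum_{l=1}^Jr^{2l}\le\frac{\theta^2L^2r^2}{1+r^2}\le\frac{L^2}2.$$
Let $\Theta$ be diagonal with entries $1-\sqrt{1-\tau_i}\in[0,\tau]$. The matrix $R=I-\Theta+T$ is upper triangular, with positive diagonal and unit columns. Let $\nu_i$ be its $i$th column, so that $Q=R^\top R$.

*Step 3: The norm of $B$.* Conjugate $T+T^\top$ by the block diagonal matrix with blocks $O_1,\dots,O_n$. The result is a finite section of the block Toeplitz operator with symbol
$$2\sqrt{-1}\,\omega\sum_{l=1}^Jr^l\sin(l\vartheta)\,P_l.$$
Its norm is at most the supremum of the norm of the symbol.

By Lemma 4(1), $(\sum_la_lP_l)^\top(\sum_la_lP_l)=(\sum_la_l^2)I$ for real $a_l$. Positivity of the Poisson kernel gives $\sum_{l\ge1}r^{2l}\cos(2l\vartheta)\ge-\frac12$. Hence
$$\|T+T^\top\|^2\le\sup_\vartheta\,2\omega^2\sum_{l\ge1}r^{2l}\big(1-\cos(2l\vartheta)\big)\le\omega^2\frac{1+r^2}{1-r^2}=\theta^2L^2.$$
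Also $\|T\|\le\omega\sum_{l\le J}r^l\le\sqrt{J\tau}$. From the identity
$$Q-I=T+T^\top-2\Theta+(T-\Theta)^\top(T-\Theta)$$
we obtain
$$\|B\|\le\theta L+2\tau+\big(\sqrt{J\tau}+\tau\big)^2\le\theta L+6J\tau\le\theta L+3JL^2\le L.$$

*Step 4: The path.* Use singleton groups in Lemma 3, so that $E_i$ is spanned by $\mathbf e_1,\dots,\mathbf e_i$. For a player $i$ in block $b$, let $w_i=r^{-b}\mathbf e_i$. Let $\delta_i=r^{-b}$ if $b\le J$, and $\delta_i=0$ otherwise.

The left side of (6) is at most $r^{-b}$, so (6) holds when $b\le J$. When $b>J$, Lemma 4(2) and (8) show that the right side of (6) is
$$\sum_{l=1}^Jm\cdot\frac{\omega r^l}{\sqrt m}\cdot r^{-(b-l)}=r^{-b}\,\omega\sqrt m\sum_{l=1}^Jr^{2l}\ge r^{-b}.$$
Thus $z=\sum_iw_i$ is a limit point of a $\delta$-path. It satisfies
$$\frac{\|z\|^2}{\|\delta\|^2}=\frac{\sum_{b=1}^nr^{-2b}}{\sum_{b=1}^Jr^{-2b}}\ge e^{2\mu(n-J)}.$$
Since $\|z\|^2\le2\|x\|^2$, this proves (9). ∎

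**Corollary 1.** Let $(L_N)$ be a sequence in $(0,1)$.

1. If $\sup_NL_N<1$, then $\Lambda(N,L_N)$ is bounded if and only if $NL_N^2$ is bounded.
2. If $L_N\to0$ and $NL_N^2\to\infty$, then $\ln\Lambda(N,L_N)\sim NL_N^2/4$.
3. For fixed $L\in(0,1)$, $\ln\Lambda(N,L)$ is of exact order $N$ as $N\to\infty$.
4. For fixed even $N$, $\Lambda(N,L)$ is of exact order $(1-L)^{-(N+2)/4}$ as $L\to1$.

*Proof.* We have $L^2\le\ell\le L^2/(1-L^2)$. All the upper estimates follow from Theorem 2(1). The lower estimates in the first three statements follow from Theorem 2(3) and $\Lambda(N,L)\ge\Lambda(N,\min\{L,L_0\})$. The last one follows from Theorem 2(2). ∎

For example, with $L=0.9$, simultaneous play amplifies perturbations by at most $10$. With forty players moving one at a time, Theorem 2(2) gives $\Lambda(40,0.9)>5\times10^6$.

### 4.3 Nonquadratic Interactions

Lemma 1 does not require a quadratic potential. To use it more generally, we need the following result of Taylor, Hendrickx and Glineur [15, Theorem 3.3], stated for step size one. Let $0\le L<1$, and let $f:\mathbb R^d\to\mathbb R$ be $(1-L)$-strongly convex with a $(1+L)$-Lipschitz gradient. Let $h$ be closed, proper and convex, and put $F=f+h$. Then $x^+=\operatorname{prox}_h(x-\nabla f(x))$ satisfies
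$$F(x^+)-\min F\le L^2\big(F(x)-\min F\big).\tag{10}$$

**Theorem 3.** Let $\mathcal A_i$ and $h_i$ be as in Definition 1. Consider a game with exact potential
$$\phi(x)=\psi(x)-\tfrac12\|x\|^2-\sum_ih_i(x_i),$$
where $\psi:\mathbb R^N\to\mathbb R$ has an $L$-Lipschitz gradient and $L<1$. Let $x^*$ maximize $\phi$, and put $\kappa=L/(1-L)$. Then every $\delta$-path satisfies
$$\limsup_{t\to\infty}\|x^t-x^*\|\le\sqrt{\frac{e(1+N\kappa^2)}{1-L}}\;(1-L^2)^{-N/2}\,\|\delta\|.$$

*Proof.* Fix $x\in\mathcal A$, a set $S$, and $i\notin S$. For $j\in S+i$, let $x_j^+$ maximize $a\,\partial_j\psi(x)-a^2/2-h_j(a)$ over $a\in\mathcal A_j$. Leave the other coordinates unchanged. Applying (10) to $-\phi$, in the coordinates $S+i$, gives
$$(1-L^2)\,G_{S+i}(x)\le\phi(x^+)-\phi(x).$$

Write $x^+=x+v+w$, with $v$ supported on $S$ and $w$ on $\{i\}$. The functions just maximized are 1-strongly concave, and $\psi(x+v)\ge\psi(x)+\langle\nabla\psi(x),v\rangle-\frac L2\|v\|^2$. Hence
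$$\tfrac{1-L}2\|v\|^2\le\phi(x+v)-\phi(x)\le G_S(x).$$
The same holds for $w$ and $G_i$. In the mixed difference of $\phi$ the separable terms cancel, so
$$\phi(x+v+w)-\phi(x+v)-\phi(x+w)+\phi(x)\le L\|v\|\|w\|.$$
Together, these inequalities give
$$(1-L^2)G_{S+i}\le G_S+G_i+2\kappa\sqrt{G_SG_i}\le(1+1/N)G_S+(1+N\kappa^2)G_i.$$

Thus (2) holds with
$$\alpha=\frac{1+1/N}{1-L^2},\qquad\beta=\frac{1+N\kappa^2}{1-L^2},\qquad c_S=\beta\alpha^{|S|-1}\sum_{j\in S}\epsilon_j.$$
Apply Lemma 1 and let $\epsilon_j\downarrow\delta_j^2/2$. The result follows from $(1+1/N)^{N-1}\le e$ and $\frac{1-L}2\|x-x^*\|^2\le\phi(x^*)-\phi(x)$. ∎

## 5 Application to Cournot Oligopoly Games

Consider $N$ firms selling differentiated goods. Firm $i$ produces $x_i\ge0$ at unit cost $c_i$ and receives the price
$$p_i(x)=d_i-\tfrac12x_i+\sum_{j\ne i}B_{ij}x_j,$$
where $B$ is symmetric with zero diagonal and $\|B\|\le L<1$. Goods $i$ and $j$ are substitutes if $B_{ij}<0$ and complements if $B_{ij}>0$. The profits $x_i(p_i(x)-c_i)$ define an LQ game. After halving its utilities, the duopoly of [1] has this form with $B_{12}=-\frac12$, wherever its price is positive.

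Suppose first that all nonzero entries of $B$ have the same sign. For a $\delta$-path, let $a_i=\limsup_t|x_i^t-x_i^*|$, which is finite by Theorem 1. As in the classical argument for asynchronous iterations [7], looking at the most recent move of each firm gives $a\le|B|a+\delta$ componentwise. Since $|B|=\pm B$, we obtain
$$\limsup_t\|x^t-x^*\|\le\|a\|\le\frac{\|\delta\|}{1-L}.$$
So the observation in [1] extends to any number of firms and any order, provided there are no complements or no substitutes.

With both signs, the lower bounds of Theorem 2 occur in this market. Take $B$, $\delta$ and the path $x^t$ from either construction. The path is bounded by Theorem 1. Put $\bar x=(M,\dots,M)$ and choose $d-c=Q\bar x$, so that $\bar x$ is the equilibrium. For large $M$, all quantities and prices along $\bar x+x^t$ are positive. By Proposition 1(2), translated by $\bar x$, this is a best response path under the shifters
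$$\Delta u_i(x)=\tfrac12\min\big\{(Q(x-\bar x))_i^2,\ \delta_i^2\big\}.$$
Hence, for every fixed $L>0$, there are such markets and orders of play in which the amplification is exponential in the number of firms.

## 6 Conclusion

In linear-quadratic potential games, robustness under simultaneous play is controlled by the contraction constant alone. Under an arbitrary order, the worst case also depends on the number of players, through a determinant. The resulting factor $(1-L^2)^{-N/4}$ has a sharp exponent at both ends of the range of $L$, and bounds independent of $N$ hold only up to the scale $L\asymp N^{-1/2}$.

We have not determined the exact exponential rate at a fixed $L\in(0,1)$, or whether nonquadratic interactions can attain the doubled exponent of Theorem 3. Our lower bounds use nested orders in which some players wait a very long time, and they make no claim about round-robin or random orders.

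## Appendix I

*Proof of Proposition 1.* 1) Fix $x_{-i}$ and regard $u_i$ as a function of one variable. Let $a$ maximize $u_i+\Delta u_i$, let $b$ maximize $u_i$, and put $d=|a-b|$. For $0<\tau<1$, strong concavity and the choice of $a$ give
$$\tau\big(u_i(b)-u_i(a)\big)+\tfrac12\tau(1-\tau)d^2\le u_i\big(a+\tau(b-a)\big)-u_i(a)\le\delta_i\tau d.$$
Divide by $\tau$ and let $\tau\to0$. Then $u_i(b)-u_i(a)\le\delta_id-d^2/2\le\delta_i^2/2$.

2) The function $s\mapsto\frac12\min\{s^2,\delta_i^2\}$ is $\delta_i$-Lipschitz, and $Q_{ii}=1$. In a free game,
$$u_i(x)=-\tfrac12(Qx)_i^2+\tfrac12(Bx)_i^2,$$
and the last term does not depend on $x_i$. Hence $x_i$ maximizes $u_i+\Delta u_i$ exactly when $|(Qx)_i|\le\delta_i$, that is, when $G_i(x)\le\delta_i^2/2$. ∎

*Proof of Lemma 4.* Let $\mathbb F$ be the field with $2^k$ elements, and let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be its trace. Fix an $\mathbb F_2$-linear identification of $V=\mathbb F\times\mathbb F$ with $\mathbb F_2^{2k}$. Regard $\mathbb R^m$ as the space of real functions on $V$, and define
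$$(P_lf)(y)=(-1)^{y_1+\dots+y_l}f(y+\mathbf e_l).$$
These are signed permutation matrices. Adding $\mathbf e_l$ to $y$ changes the parity of $y_1+\dots+y_{l'}$ exactly when $l\le l'$. Hence $P_l^2=-I$ and distinct $P_l$ anticommute, which proves the first property.

Choose distinct $c_0,\dots,c_J\in\mathbb F$, which is possible because $2^k\ge J+1$. Let the columns of $O_a$ be the functions
$$(u,v)\longmapsto m^{-1/2}(-1)^{\operatorname{Tr}(c_auv+pu+qv)},\qquad p,q\in\mathbb F.$$
They are the normalized characters of $V$ multiplied by a common sign function, so $O_a$ is orthogonal.

Translating $(u,v)$ changes $\operatorname{Tr}(c_buv)$ by an affine function, and every linear functional on $V$ has the form $\operatorname{Tr}(pu+qv)$. Each entry of $O_a^\top P_lO_b$ therefore equals
$$\pm\frac1m\sum_{u,v\in\mathbb F}(-1)^{\operatorname{Tr}((c_a+c_b)uv+pu+qv)}$$
for some $p,q\in\mathbb F$. If $a\ne b$, the sum over $u$ vanishes except at the single value $v=p/(c_a+c_b)$. The entry thus has modulus $2^k/m=m^{-1/2}$. ∎
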